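# One Pointwise Actuator for Regions of Dimension Less Than Two: Semilinear Caputo Systems on Rectangles and on the Boundary of a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large a region can be if finitely many pointwise actuators are to steer a time fractional diffusion on it. The system has Neumann conditions, order $\alpha\in(0,1]$ and a bounded Lipschitz nonlinearity, and the region lies in a rectangle or in the boundary of a cube. For every finite measure carried by a region of packing dimension less than two, we prove that one actuator, at almost any position, gives approximate controllability in measure. For Ahlfors regular measures of dimension less than two, the approximation holds in $L^2$. On the square and on the boundary of the cube, the value two is critical. No finite family of pointwise actuators controls a region of positive area, even in measure, and some compact region of zero area carries a measure for which almost every finite family fails. The main tool is a weighted inequality for Fourier projections onto lattice lines.

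**Keywords:** Fractional diffusion, Regional controllability, Pointwise actuators, Semilinear systems, Fractal regions.

**MSC:** 26A33, 93B05, 93C20, 42B05, 28A80.

## 1. Introduction

Time fractional diffusion equations describe transport that is slowed down by memory, as in porous or disordered media [14]. Such a process is usually driven by a few fixed devices, each with one scalar input. To steer the state approximately on the whole domain, one needs at least as many devices as the largest eigenvalue multiplicity [16]. On the square and on the cube the multiplicities are unbounded, so no finite number is enough.

Regional controllability [5, 20] asks only that the state be steered on a region, inside the domain or on its boundary. One of its main motivations is that fewer actuators should then suffice. For linear fractional systems it was developed in [8, 9]. The criterion given there is again the rank condition of [16], which cannot be met on the square or the cube.

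Tajani, El Alaoui and Torres [18] studied semilinear Caputo systems. They reach a boundary region through an internal subregion, on which the linear system is assumed to be approximately controllable. Their simulations use a single actuator on the square. This raises the question of which regions of the square one actuator can control.

We study this question for the system
$$
\begin{cases}
{}^CD^\alpha_{0^+}y+Ay=f(y)+\sum_{j=1}^m u_j(t)\,\delta_{b^j}&\text{in }\Omega\times(0,T],\\
\partial_\nu y=0&\text{on }\partial\Omega\times(0,T],\\
y(\cdot,0)=y_0\in L^2(\Omega).
\end{cases}\tag{1.1}
$$
Here $\alpha\in(0,1]$, the function $f:\mathbb R\to\mathbb R$ is bounded and Lipschitz, $\Omega=(0,\pi)^n$, $b^j\in\overline\Omega$ and $A=-\sum_i\gamma_i\partial_i^2$. We consider two cases:

- $n=2$ with any $\gamma_1,\gamma_2>0$, which covers every rectangle after rescaling;
- $n=3$ with $\gamma_1=\gamma_2=\gamma_3=1$, which is the cube.

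A region is described by a finite Borel measure $\sigma$, on $\overline\Omega$ if $n=2$ and on $\partial\Omega$ if $n=3$.

Our main result (Theorems 3.8 and 5.2) is that **if $\sigma$ is carried by a set of packing dimension less than two, then one actuator, at almost every position, gives approximate controllability in $\sigma$-measure.** The region needs no smoothness, and its dimension may be arbitrarily close to two. The approximation holds in $L^2(\sigma)$ outside a fixed set of arbitrarily small measure. If $\sigma$ is Ahlfors regular, no set has to be removed.

The result is sharp on the cube, and on rectangles with $\gamma_1/\gamma_2$ rational (Theorems 4.3 and 5.2). A region of positive area is controlled by no finite family of pointwise actuators. Moreover, "dimension less than two" cannot be weakened to "zero area". These obstructions do not follow from the rank condition, since the main result shows that this condition is not necessary for regional controllability in $L^2(\sigma)$.

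Our positive results use weaker topologies than the $H^{1/2}$ norm of [18]. They also do not cover the quadratic nonlinearity in the simulations of that paper.

The proof treats the position of the actuator as a variable. The error caused by multiple eigenvalues is then a Fourier series in that variable, and its coefficients are projections onto lattice lines. We estimate them with the X-ray transform on the torus [12] and a pairwise intersection count in the spirit of Córdoba [2]. The obstruction combines a dimension count, as in the theory of linear superpositions [19], with rational rotations, used for another purpose in [13]. The closest dual problem that we know is studied in [1], which describes the hypersurfaces on which a wave in a crystallographic domain can vanish for all time.

Section 2 collects definitions and reduces the problem to a density question. Section 3 proves the main result on rectangles, and Section 4 proves its sharpness. Section 5 treats the boundary of the cube. Examples follow in Section 6, and open questions in Section 7.

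## 2. Preliminaries

We recall the notions and known facts used below. The letter $C$ denotes constants that may change from line to line.

**Definition 2.1.** For $0<\alpha<1$, the Caputo derivative is
$${}^CD^\alpha_{0^+}y(t)=\frac1{\Gamma(1-\alpha)}\int_0^t(t-\zeta)^{-\alpha}y'(\zeta)\,d\zeta .$$
For $\alpha=1$ it is $y'(t)$.

Let $E_{\alpha,\beta}$ be the Mittag-Leffler function, and put $\mathcal E_\alpha(t,\lambda)=t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$.

**Lemma 2.2** (See [10]). *For $\lambda\ge0$, the function $\mathcal E_\alpha(\cdot,\lambda)$ is nonnegative and has Laplace transform $(p^\alpha+\lambda)^{-1}$. For $|\arg z|\le\pi/4$,*
$$|E_{\alpha,1}(-z)|\le C(1+|z|)^{-1},\qquad |E_{\alpha,\alpha}(-z)|\le C(1+|z|)^{-2}.$$

Let $X^q$, $q\in\mathbb R$, be the scale of spaces given by the powers of $1+A$, with $X^0=L^2(\Omega)$. Since $n\le3$, the space $X^{7/8}$ embeds compactly in $C(\overline\Omega)$, and $\delta_b\in X^{-7/8}$. Lemma 2.2 gives
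$$\|\mathcal E_\alpha(t,A)\|_{\mathcal L(X^q,X^{q+p})}\le Ct^{\alpha(1-p)-1},\qquad 0\le p\le2,\quad 0<t\le T.\tag{2.1}$$
The set $U$ of controls consists of all $u\in L^\infty(0,T;\mathbb R^m)$ that vanish near $T$.

**Definition 2.3.** The mild solution of (1.1) is the bounded function $y_u:[0,T]\to L^2(\Omega)$ such that
$$y_u(t)=E_{\alpha,1}(-t^\alpha A)y_0+\int_0^t\mathcal E_\alpha(t-\zeta,A)\Big(f(y_u(\zeta))+\sum_ju_j(\zeta)\delta_{b^j}\Big)d\zeta .$$

By (2.1) and the contraction principle with an exponential weight in time, $y_u$ exists, is unique, and is Lipschitz in $u$. We write
$$y_u(T)=\mathrm Hu+\Psi(u),\qquad \mathrm Hu=\sum_j\int_0^T\mathcal E_\alpha(T-\zeta,A)\delta_{b^j}\,u_j(\zeta)\,d\zeta .$$
Both terms belong to $X^{7/8}$. The map $\Psi:U\to X^{7/8}$ is Lipschitz, and its range is bounded because $f$ is bounded.

**Definition 2.4.** Let $\sigma$ be a finite Borel measure on $\overline\Omega$.

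- System (1.1) is *approximately controllable in $L^2(\sigma)$* if the states $y_u(T)$, $u\in U$, are dense in $L^2(\sigma)$.
- It is *approximately controllable in $\sigma$-measure* if, for every real Borel function $z_d$ and every $\varepsilon>0$, some $u\in U$ satisfies $\sigma\{|y_u(T)-z_d|>\varepsilon\}<\varepsilon$.

The first property implies the second.

We regard $\overline\Omega$ as a subset of $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$. On the torus, $dx$ and $|Y|$ refer to the Haar probability measure, and $Y_\delta$ is the closed $\delta$-neighbourhood of a set $Y$. For $k\in\mathbb Z^n$, put
$$e_k(x)=e^{ik\cdot x},\qquad Q(k)=\sum_i\gamma_ik_i^2,\qquad r(k)=\#\{l\in\mathbb Z^n:Q(l)=Q(k)\}.$$
The eigenvalues $\lambda$ of $A$ are the values of $Q$. Let $g$ range over the $2^n$ changes of sign of the coordinates, and define
$$Z_\lambda=\sum_{Q(k)=\lambda}e_k,\qquad \psi_{\lambda,b}(x)=(2\pi)^{-n}\sum_gZ_\lambda(gx-b).$$
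By the method of images, $\psi_{\lambda,b}$ is the projection of $\delta_b$ on the eigenspace of $\lambda$. For $\mathbf b=(b^1,\dots,b^m)$, let $V_{\mathbf b}$ be the real span of all the functions $\psi_{\lambda,b^j}$.

The next two statements follow by standard arguments. See [7, 16] for the first and [15, 17] for the second.

**Lemma 2.5.** *The spaces $\mathrm H(U)$ and $V_{\mathbf b}$ have the same closure in $C(\overline\Omega)$.*

*Proof.* Since $n\le 3$, we have $\sum_\lambda(1+\lambda)^{-2}\|\psi_{\lambda,b}\|_\infty<\infty$. By Lemma 2.2, the eigenfunction expansion of $\mathrm Hu$ converges uniformly. Hence $\mathrm Hu\in\overline{V_{\mathbf b}}$.

Conversely, let a signed measure $\mu$ annihilate $\mathrm H(U)$. Fix $j$ and put $c_\lambda=\int\psi_{\lambda,b^j}\,d\mu$. Then $\sum_\lambda c_\lambda\mathcal E_\alpha(t,\lambda)=0$ on $(0,T)$, and by analyticity for all $t>0$. Multiply by $te^{-pt}$ and integrate, using the positivity in Lemma 2.2 to exchange sum and integral. We obtain $\sum_\lambda c_\lambda(z+\lambda)^{-2}=0$ for all $z=p^\alpha>0$. This series is meromorphic in $\mathbb C$, so every $c_\lambda$ vanishes. ∎

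**Proposition 2.6.** *System (1.1) is approximately controllable in $L^2(\sigma)$ if and only if $V_{\mathbf b}$ is dense in $L^2(\sigma)$. If it is approximately controllable in $\sigma$-measure, then every real Borel function is a limit in $\sigma$-measure of elements of $V_{\mathbf b}$.*

*Proof.* For the two necessary conditions, approximate the targets $Nz_d$, divide by $N$, and let $N\to\infty$. The term $\Psi(u)/N$ tends to zero uniformly, and Lemma 2.5 applies.

Now suppose that $V_{\mathbf b}$ is dense, and fix $z_d$ and $\varepsilon$. Let $\mathcal C\subset C(\overline\Omega)$ be a compact convex set containing $\Psi(U)$. For each $v\in\mathcal C$, some control satisfies $\|\mathrm Hu+v-z_d\|_{L^2(\sigma)}<\varepsilon$, and the same control works near $v$. A finite partition of unity gives a continuous map $v\mapsto u(v)$ satisfying this inequality on all of $\mathcal C$. By Schauder's theorem, $v=\Psi(u(v))$ for some $v$. The control $u(v)$ is the required one. ∎

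**Remark 2.7.** Controls vanish near $T$ only to make the final state continuous at the actuators. For $x\ne b$, the kernel $(\mathcal E_\alpha(t,A)\delta_b)(x)$ stays bounded as $t\to0$, by subordination to the heat kernel. So for any integrable $u$, the function $\mathrm Hu$ is, away from the actuators, a pointwise limit of elements of $\mathrm H(U)$. Thus the obstructions below persist for the linear system with integrable controls.

We also need three arithmetic facts and two combinatorial ones.

**Lemma 2.8** (See [3, 11]).

1. *If $n=2$ and $\gamma_1/\gamma_2\in\mathbb Q$, then $r(k)\le C_\epsilon(1+|k|)^\epsilon$ for every $\epsilon>0$.*
2. *If $n=3$, then $r(k)\le C|k|\log|k|\log\log|k|$ for $|k|\ge16$.*
3. *For every integer $d\ge1$, the sum of $1/p$ over the primes $p=v^2+dw^2$, with $v,w\in\mathbb Z$, diverges.*

The first statement is the divisor bound. For the second, the formulas of Gauss and Dirichlet give $O(\sqrt N\log 2N)$ primitive representations of $N$ by three squares, and $\sum_{j^2\mid N}1/j=O(\log\log N)$. The third follows from [3, Theorem 9.12].

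**Lemma 2.9** (See [4, Chapters 2 and 4]). *Let $\operatorname{sgn}0=1$.*

1. *A subspace of $\mathbb R^I$ of dimension $q$ produces at most $\sum_{i\le q}\binom Ii$ sign vectors $(\operatorname{sgn}v_1,\dots,\operatorname{sgn}v_I)$.*
2. *If $\mathcal V\subset[-1,1]^I$ is finite and $\xi_1,\dots,\xi_I$ are independent uniform signs, then*
$$\mathbb E\max_{v\in\mathcal V}\Big|\frac1I\sum_i\xi_iv_i\Big|\le\sqrt{\frac{2\log(2\,\#\mathcal V)}{I}}.$$

## 3. Regional Controllability by One Actuator

In this section $m=1$. We use the following hypotheses on a finite Borel measure $\sigma$, on $\overline\Omega$ or on $\mathbb T^n$.

**$(H_1)$** The measure $\sigma$ is carried by a countable union of compact sets, each of upper box dimension less than two.

**$(H_2)$** There are $0\le s_0\le s<2$ with $4s<2+3s_0$ such that, for $0<\delta<1$, every ball of radius $\delta$ has measure at most $C\delta^{s_0}$, and $\operatorname{supp}\sigma$ can be covered by $C\delta^{-s}$ such balls.

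Hypothesis $(H_1)$ holds for every measure carried by a set of packing dimension less than two [6]. Hypothesis $(H_2)$ holds, with $s_0=s$, when $\sigma$ is Ahlfors regular of dimension $s<2$. This means that $\sigma(B(x,\delta))$ is comparable to $\delta^s$ for $x\in\operatorname{supp}\sigma$ and $0<\delta<1$.

If $\sigma$ is a measure on $\overline\Omega$, both hypotheses pass to its unfolding $\tilde\sigma=\sum_gg_*\sigma$ on $\mathbb T^n$.

We first treat all positions of the actuator at once.

**Definition 3.1.** Let $\mu$ be a finite Borel measure on $\mathbb T^n$. A complex function $\Phi\in L^2(db\otimes d\mu)$ is *silent* if, for almost every $b\in\mathbb T^n$ and every $\lambda$,
$$\int\Phi(b,x)Z_\lambda(x-b)\,d\mu(x)=\int\Phi(b,x)Z_\lambda(x+b)\,d\mu(x)=0.$$
We call $\mu$ a *uniqueness measure* if zero is its only silent function.

If $\mu$ is a uniqueness measure and $\mu'\le\mu$, then so is $\mu'$. Indeed, if $\Phi$ is silent for $\mu'$, then $\Phi\,d\mu'/d\mu$ is silent for $\mu$.

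**Lemma 3.2.** *If $\tilde\sigma$ is a uniqueness measure, then $V_b$ is dense in $L^2(\sigma)$ for almost every $b\in\Omega$.*

*Proof.* The assumption says that the functions $c(b)Z_\lambda(x\pm b)$, with $c\in L^\infty$, span a dense subspace of $L^2(db\otimes d\tilde\sigma)$. Approximate each $e_k(x)$ from this subspace and pass to a subsequence. For almost every $b$, every $e_k$ then lies in the closed span of the $Z_\lambda(\cdot\pm b)$ in $L^2(\tilde\sigma)$.

The map $F\mapsto\sum_gF\circ g$ is bounded from $L^2(\tilde\sigma)$ to $L^2(\sigma)$. It sends $Z_\lambda(\cdot\pm b)$ to $(2\pi)^n\psi_{\lambda,b}$, and $e_k$ to $2^n\prod_i\cos k_ix_i$. These products span a dense subspace of $L^2(\sigma)$. Taking real parts finishes the proof. ∎

Next we build test functions. For $w\in\mathbb Z^n\setminus\{0\}$ and $G\in C^\infty(\mathbb T^n)$, let
$$\ell_w=\{k\in\mathbb Z^n:Q(k-w)=Q(k)\},\qquad \Pi_wG=\sum_{k\in\ell_w}\hat G(k)e_k .$$
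Writing the frequencies of $Z_{Q(k)}$ as $k-w$, we find
$$\mathcal S_bG(x):=\sum_k\hat G(k)e_k(b)Z_{Q(k)}(x-b)=G(x)+\sum_{w\ne0}e_w(b-x)\,\Pi_wG(x).\tag{3.1}$$
Both series converge uniformly. Hence every silent $\Phi$ satisfies
$$\iint c(b)\,\Phi(b,x)\,\mathcal S_{\pm b}G(x)\,d\mu(x)\,db=0\qquad\text{for all }c\in L^\infty(\mathbb T^n).\tag{3.2}$$
Each $k$ belongs to $r(k)-1$ of the sets $\ell_w$, so
$$\sum_{w\ne0}\int|\Pi_wG|^2\,dx\le\mathcal N(G):=\sum_kr(k)|\hat G(k)|^2.\tag{3.3}$$
If $\ell_w$ contains at most one point of the spectrum of $G$, then $|\Pi_wG|$ is constant. For any set $\mathcal W$ of such vectors $w$, Parseval's identity therefore gives
$$\int\Big|\sum_{w\in\mathcal W}e_w(\pm b-x)\Pi_wG(x)\Big|^2db\le\mathcal N(G)\qquad\text{for every }x.\tag{3.4}$$

From here through Proposition 3.7, we assume that $n=2$ and $\gamma_1/\gamma_2\in\mathbb Q$.

A *direction* is a primitive vector $a\in\mathbb Z^2$, with one vector chosen from each pair $\pm a$. A function is *$a$-invariant* if it is constant on the closed lines $x+\mathbb Ra$. The average
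$$R_a\rho(x)=\frac1{2\pi}\int_0^{2\pi}\rho(x+ta)\,dt$$
is the orthogonal projection on the frequencies perpendicular to $a$.

For $w\ne0$, write $(\gamma_1w_1,\gamma_2w_2)=c\,a$ with $c\ne0$ and a direction $a=a(w)$. Then
$$\ell_w=\{k:k\cdot a=j(w)\},\qquad j(w)=\frac c2\Big(\frac{a_1^2}{\gamma_1}+\frac{a_2^2}{\gamma_2}\Big).$$
Different vectors $w$ with the same direction have different values $j(w)$. If $j(w)\notin\mathbb Z$, then $\Pi_wG=0$. Otherwise $\Pi_wG(x)$ is the Fourier coefficient of index $j(w)$ of $t\mapsto G(x+ta)$. Therefore $|\Pi_wG|$ is $a$-invariant, and
$$|\Pi_wG|\le R_{a(w)}|G|,\qquad \sum_{w:\,a(w)=a}|\Pi_wG|^2\le\|G\|_\infty^2.\tag{3.5}$$

The next lemma is the key estimate. By (3.3), its left side is at most $D\,\mathcal N(G)$. What matters is that the exponent of $D$ can be lowered.

**Lemma 3.3.** *Let $D\ge1$, and let $\rho$ be a Borel function with $0\le\rho\le D$ and $\int\rho\,dx\le1$. Then*
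$$\sum_{w\ne0}\int|\Pi_wG|^2\rho\,dx\le2\|G\|_\infty^2+2D^{3/4}\mathcal N(G).$$

*Proof.* Put $W_a=\sum_{a(w)=a}|\Pi_wG|^2$ and $O_a=\{R_a\rho>2D^{3/4}\}$. Both $W_a$ and $O_a$ are $a$-invariant. Hence, by (3.3),
$$\sum_a\int_{O_a^c}W_a\,\rho\,dx=\sum_a\int_{O_a^c}W_a\,R_a\rho\,dx\le2D^{3/4}\mathcal N(G).$$

Each nonzero frequency is perpendicular to exactly one direction, so
$$\sum_a\|R_a\rho-\hat\rho(0)\|_2^2\le\|\rho\|_2^2\le D.$$
On $O_a$ we have $R_a\rho-\hat\rho(0)>D^{3/4}$. Chebyshev's inequality gives $\sum_a|O_a|\le D^{-1/2}$.

If $a\ne a'$, the spectra of $1_{O_a}$ and $1_{O_{a'}}$ can meet only at the origin. Thus $|O_a\cap O_{a'}|=|O_a||O_{a'}|$. Since $\sum_a1_{O_a}\le1+\sum_{a\ne a'}1_{O_a\cap O_{a'}}$, we obtain
$$\sum_a\int_{O_a}\rho\,dx\le1+D\Big(\sum_a|O_a|\Big)^2\le2 .$$
Finally, $W_a\le\|G\|_\infty^2$ by (3.5). ∎

For $Y\subset\mathbb T^2$ and $0<\delta<1$, let $\chi_{Y,\delta}$ be the convolution of $1_{Y_\delta}$ with a standard mollifier of radius $\delta$. Then
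$$1_Y\le\chi_{Y,\delta}\le1_{Y_{2\delta}},\qquad |\partial^\beta\chi_{Y,\delta}|\le C_\beta\,\delta^{-|\beta|}.$$

**Lemma 3.4.** *Let $G=e_k\chi_{Y,\delta}$ and $0<\epsilon<1$. Then $\mathcal N(G)\le C\delta^{-\epsilon}|Y_{2\delta}|$. If moreover $\mu(\mathbb T^2)\le1$, $D\ge1$ and $\mu(B(x,\delta))\le D\,|B(0,\delta)|$ for all $x$, then*
$$\sum_{w\ne0}\|\Pi_wG\|_{L^2(\mu)}^2\le C\big(1+\delta^{-\epsilon}D^{3/4}|Y_{2\delta}|\big).$$
*The constant depends only on $k$, $\epsilon$ and $Q$.*

*Proof.* For $|\beta|\le2$, let $G_\beta=\delta^{|\beta|}\partial^\beta G$. This function is supported in $Y_{2\delta}$ and satisfies $|G_\beta|+\delta|\nabla G_\beta|\le C$. By Lemma 2.8, $r(l)\le C\delta^{-\epsilon}(1+\delta^2|l|^2)$. Hence $\mathcal N(G_\beta)\le C\delta^{-\epsilon}|Y_{2\delta}|$, and $\beta=0$ gives the first claim.

Put $\rho(x)=\mu(B(x,\delta))/|B(0,\delta)|$. Apply Sobolev's inequality on $B(x,\delta)$, and integrate in $x$ with respect to $\mu$. This yields
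$$\int|\Pi_wG|^2\,d\mu\le C\sum_{|\beta|\le2}\int|\Pi_wG_\beta|^2\rho\,dx .$$
Now sum over $w$ and apply Lemma 3.3 to each $G_\beta$. ∎

Lemma 3.4 will make the error in (3.1) bounded. It need not be small: if the region contains a closed line, one term of (3.1) can be as large as $G$. We remove such terms by using both centres $b$ and $-b$.

**Lemma 3.5.** *Let $K\subset\mathbb T^2$ be compact, with $|K_\delta|\le C\delta^\kappa$ for some $\kappa>0$ and all $\delta>0$. If $\Phi$ is silent for $\mu$, then $\Phi(b,x)\,R_a1_K(x)=0$ almost everywhere, for every direction $a$.*

*Proof.* Fix $a$ and $\tau>0$, and let $Y=\{R_a1_K\ge\tau\}$. This set is $a$-invariant. It is closed because $R_a1_K$ is upper semicontinuous. On $Y_\delta$ we have $R_a1_{K_\delta}\ge\tau$, so $|Y_\delta|\le|K_\delta|/\tau$.

Fix $k$ and let $G=e_k\chi_{Y,\delta}$. As $\delta\to0$, we have $G\to e_k1_Y$ pointwise and boundedly. Also $\mathcal N(G)\to0$, by Lemma 3.4.

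The spectrum of $G$ lies on the line $\ell=\{l:l\cdot a=k\cdot a\}$. If $a(w)\ne a$, then $\ell_w$ meets $\ell$ at most once. By (3.4), the total contribution of these $w$ to (3.2) tends to zero. Among the $w$ with $a(w)=a$, at most one has $\ell_w=\ell$. For that one $\Pi_wG=G$, and for the others $\Pi_wG=0$.

If no such $w$ exists, (3.2) gives in the limit $\iint c\,\Phi\,e_k1_Y\,d\mu\,db=0$ for all $c$. If it exists, (3.2) gives
$$\iint c(b)\,\Phi(b,x)\,e_k(x)1_Y(x)\big(1+e_w(\pm b-x)\big)\,d\mu\,db=0 .$$
Replace $c(b)$ by $c(b)e_w(\mp b)$ and subtract the two identities. This leaves
$$\iint c(b)\sin(w\cdot b)\,\Phi\,e_k1_Y\,d\mu\,db=0 .$$

In both cases, $\int_Y\Phi(b,\cdot)\,e_k\,d\mu=0$ for almost every $b$. Since $k$ is arbitrary, $\Phi=0$ on $\mathbb T^2\times Y$. Let $\tau\to0$ to conclude. ∎

**Lemma 3.6.** *Let $K$, $\mu$ and $\Phi$ be as in Lemma 3.5. Let $G_j$ be smooth functions with $|G_j|\le1_{K_{\delta_j}}$, where $\delta_j\to0$. Suppose that $G_j\to G_\infty$ weakly in $L^2(\mu)$ and that*
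$$\sup_j\sum_{w\ne0}\|\Pi_wG_j\|^2_{L^2(\mu)}<\infty .$$
*Then $\int\Phi(b,\cdot)\,G_\infty\,d\mu=0$ for almost every $b$.*

*Proof.* Fix $c\in L^\infty$ and put $\Phi_w(x)=\int c(b)\Phi(b,x)e_w(b-x)\,db$. Then $\sum_w\|\Phi_w\|^2_{L^2(\mu)}<\infty$, and (3.2) reads
$$\int\Phi_0\,G_j\,d\mu=-\sum_{w\ne0}\int\Phi_w\,\Pi_wG_j\,d\mu .$$
By the Cauchy–Schwarz inequality, the tails of the series are small uniformly in $j$.

For a fixed $w$ with direction $a$, (3.5) bounds the corresponding term by $\int|\Phi_w|\,R_a1_{K_{\delta_j}}\,d\mu$. This tends to $\int|\Phi_w|\,R_a1_K\,d\mu$, which is zero by Lemma 3.5. Hence $\int\Phi_0\,G_\infty\,d\mu=0$ for every $c$. ∎

**Proposition 3.7.** *Let $\mu$ be a finite Borel measure on $\mathbb T^2$.*

1. *If $\mu$ satisfies $(H_2)$, it is a uniqueness measure.*
2. *If $\mu$ satisfies $(H_1)$ and $\eta>0$, there is a Borel set $B$ with $\mu(B)<\eta$ such that $\mu|_{B^c}$ is a uniqueness measure.*

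*Proof.* We may assume that $\mu(\mathbb T^2)\le1$.

(1) Let $K=\operatorname{supp}\mu$, so that $|K_\delta|\le C\delta^{2-s}$. The function $G=e_k\chi_{K,\delta}$ equals $e_k$ on $K$. Lemma 3.4 applies with $D=C\delta^{s_0-2}$, and
$$D^{3/4}|K_{2\delta}|\le C\delta^{(2+3s_0-4s)/4}.$$
The exponent is positive. Choosing $\epsilon$ smaller than it, we may apply Lemma 3.6 along a sequence $\delta\to0$. Every silent $\Phi$ thus satisfies $\int\Phi(b,\cdot)e_k\,d\mu=0$ for all $k$ and almost all $b$. Hence $\Phi=0$.

(2) After discarding a set of measure less than $\eta/2$, we may assume that $\mu$ is carried by one compact set $K$ with $|K_\delta|\le C\delta^\kappa$, where $0<\kappa\le2$. We split $\mu$ into finitely many levels of density, and treat the densest level first.

*The levels.* Divide $\mathbb T^2$ into $N^2$ equal half-open squares $q$, and set $d_N=\mu(q)/|q|$ on $q$. Then $d_N\le N^2$. Let $\theta_i=2(4/5)^i$, and fix $I$ with $\theta_I<\kappa$. For $0\le i<I$, put
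$$Y_{i,N}=\{N^{\theta_{i+1}}<d_N\le N^{\theta_i}\},\qquad \chi_{i,N}=\chi_{Y_{i,N},\,1/N}.$$
The set $Y_{i,N}$ is a union of squares that meet $K$, and $|Y_{i,N}|\le N^{-\theta_{i+1}}$. Therefore
$$|(Y_{i,N})_{2/N}|\le9N^{-4\theta_i/5},\qquad \chi_{i,N}\le1_{K_{11/N}}.\tag{3.6}$$
The complement of $\bigcup_iY_{i,N}$ has $\mu$-measure at most $N^{\theta_I}|K_{9/N}|$, which tends to zero.

Pass to a sequence of integers $N$ along which each $\chi_{i,N}$ converges weakly in $L^2(\mu)$, to a Borel function $\chi_i\ge0$. Then $\sum_i\chi_i\ge1$ $\mu$-almost everywhere. Define
$$\Sigma_0=\mathbb T^2,\qquad \Sigma_i=\{\chi_0=\dots=\chi_{i-1}=0\}\quad(1\le i\le I).$$
In particular, $\mu(\Sigma_I)=0$.

*The exceptional set.* For $i'<i$ we have
$$\mu(\Sigma_i\cap Y_{i',N})\le\int_{\Sigma_i}\chi_{i',N}\,d\mu\longrightarrow0 .$$
Thin out the sequence so that the union $B$ of all the sets $\Sigma_i\cap Y_{i',N}$, with $i'<i$ and $N$ in the sequence, has measure less than $\eta/2$.

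Let $\mu_i=\mu|_{\Sigma_i\setminus B}$. For $N$ in the sequence, $\mu_i$ gives no mass to the squares where $d_N>N^{\theta_i}$. So $\mu_i(q)\le N^{\theta_i}|q|$ for every square. Lemma 3.4, with $\delta=1/N$ and $D=CN^{\theta_i}$, and (3.6) give
$$\sum_{w\ne0}\|\Pi_w(e_k\chi_{i,N})\|^2_{L^2(\mu_i)}\le C\big(1+N^{\epsilon+3\theta_i/4-4\theta_i/5}\big).\tag{3.7}$$
This is bounded if we take $\epsilon=\theta_I/20$.

*The induction.* Let $\Phi$ be silent for $\mu|_{B^c}$. Suppose that it vanishes outside $\mathbb T^2\times\Sigma_i$, which is true for $i=0$. Then $\Phi$ is silent for $\mu_i$. By (3.6), (3.7) and Lemma 3.6,
$$\int\Phi(b,\cdot)\,e_k\chi_i\,d\mu_i=0\qquad\text{for all }k\text{ and almost all }b.$$
Hence $\Phi\chi_i=0$, and $\Phi$ vanishes outside $\mathbb T^2\times\Sigma_{i+1}$. After $I$ steps we obtain $\Phi=0$. ∎

We can now prove the main result on rectangles.

**Theorem 3.8.** *Let $n=2$, $\gamma_1,\gamma_2>0$ and $m=1$, and let $\sigma$ be a finite Borel measure on $\overline\Omega$.*

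1. *Suppose that $\sigma$ satisfies $(H_1)$. For almost every position $b\in\Omega$, system (1.1) is approximately controllable in $\sigma$-measure. More precisely, for each $\eta>0$ there is a Borel set $K$ with $\sigma(\overline\Omega\setminus K)<\eta$ such that, for almost every $b$, the system is approximately controllable in $L^2(\sigma|_K)$.*
2. *Suppose that $\sigma$ satisfies $(H_2)$. For almost every $b\in\Omega$, the system is approximately controllable in $L^2(\sigma)$.*

*Neither $K$ nor the exceptional set of positions depends on $\alpha$, $T$, $y_0$ or the bounded Lipschitz function $f$.*

*Proof.* By Proposition 2.6, it suffices to study the density of $V_b$. This also proves the last sentence.

If $\gamma_1/\gamma_2\notin\mathbb Q$, every eigenvalue is simple. When both coordinates of $b/\pi$ are irrational, $V_b$ contains all the eigenfunctions, and the claims follow.

Let $\gamma_1/\gamma_2\in\mathbb Q$. Statement (2) follows from Proposition 3.7(1) and Lemma 3.2.

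For (1), take the set $B$ given by Proposition 3.7(2) for $\tilde\sigma$, and let
$$K=\{x\in\overline\Omega:gx\notin B\text{ for all }g\}.$$
Then $\sigma(\overline\Omega\setminus K)\le\tilde\sigma(B)<\eta$. The unfolding of $\sigma|_K$ is at most $\tilde\sigma|_{B^c}$, so it is a uniqueness measure, and Lemma 3.2 applies. To get controllability in measure, use $\eta=1,\frac12,\frac13,\dots$, truncate the target, and apply Chebyshev's inequality. ∎

## 4. Regions of Dimension Two

We now show that the bound on the dimension in Theorem 3.8 is sharp. In this section $n=2$ and $\gamma_1/\gamma_2\in\mathbb Q$. Multiplying $Q$ by a constant does not change $V_{\mathbf b}$, so we take $\gamma_1$ and $\gamma_2$ to be integers. Elements of $V_{\mathbf b}$ are viewed as functions on $\mathbb T^2$.

The first lemma produces large finite configurations on which $V_{\mathbf b}$ has few degrees of freedom.

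**Lemma 4.1.** *Let $\mathbf b\in\overline\Omega^{\,m}$ and $0<\eta<1$. There are continuous measure preserving maps $\tau_1,\dots,\tau_I$ of $\mathbb T^2$, and a subspace $L\subset\mathbb R^I$ with $\dim L\le\eta I$, such that:*

1. *the points $\tau_1(x),\dots,\tau_I(x)$ are distinct for almost every $x$;*
2. *$(F(\tau_i(x)))_{i\le I}\in L$ for all $F\in V_{\mathbf b}$ and all $x$.*

*Proof.* Let $d=\gamma_1\gamma_2$ and $S(k_1,k_2)=(-\gamma_2k_2,\gamma_1k_1)$. Then $S^2=-d$, and for integers $v,w$,
$$\det(v+wS)=v^2+dw^2,\qquad Q((v+wS)k)=(v^2+dw^2)\,Q(k).$$
By Lemma 2.8, there are distinct primes $p_i=v_i^2+dw_i^2$, $1\le i\le J$, not dividing $2d$, with
$$8m\prod_i\Big(1-\frac1{2p_i}\Big)\le\eta .$$
Put $P=\prod_ip_i$, and $M_\nu=\prod_i(v_i+\nu_iw_iS)$ for $\nu\in\{\pm1\}^J$. Then
$$\det M_\nu=P,\qquad M_\nu M_{-\nu}=P,\qquad Q(M_\nu k)=P\,Q(k).$$
The numbers $v_i\pm w_i\sqrt{-d}$ generate $2J$ distinct prime ideals in the integers of $\mathbb Q(\sqrt{-d})$. So the $M_\nu$ are distinct, and their differences have nonzero determinant.

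Let $\Lambda=\bigcup_\nu M_\nu\mathbb Z^2$. Modulo $p_i$, this set lies in the union of the images of the two singular matrices $v_i\pm w_iS$. Hence $\Lambda$ meets at most $\prod_i(2p_i-1)$ residue classes modulo $P$.

The transpose $M_\nu^\top$ is a measure preserving endomorphism of $\mathbb T^2$. Its kernel $\mathcal G_\nu$ has $P$ elements, and lies in the group $\mathcal G=\{x:Px=0\}$ of order $P^2$. The characters that are trivial on $\mathcal G_\nu$ are the $e_l$ with $l\in M_\nu\mathbb Z^2$. Consequently, for every $\nu$,
$$Z_\lambda(M_\nu^\top x)=\frac1P\sum_{h\in\mathcal G_\nu}Z_\lambda^\sharp(x+h),\qquad\text{where } Z_\lambda^\sharp=\sum_{l\in\Lambda,\ Q(l)=P\lambda}e_l .\tag{4.1}$$

Let $\mathcal A$ be the set of the points $gb^j$. It has at most $4m$ elements. For $\beta\in\mathcal A$ and each $\nu$, choose $\beta_\nu$ with $M_\nu^\top\beta_\nu=\beta$. The sets
$$\mathcal F_N=\mathcal G+\Big\{\sum_{\beta,\nu}n_{\beta\nu}\,\beta_\nu:\ n_{\beta\nu}\in\mathbb Z,\ |n_{\beta\nu}|\le N\Big\}$$
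grow at most polynomially in $N$. So we can fix $N$ with $\#\mathcal F_{N+1}\le2\,\#\mathcal F_N$.

As the maps $\tau_i$, take all maps $x\mapsto M_\nu^\top x+z$ with $\nu\in\{\pm1\}^J$ and $z\in M_\nu^\top\mathcal F_N$. Their number is $I=2^J\,\#\mathcal F_N/P$. Any two of them agree at only finitely many points, which proves (1).

Every $F\in V_{\mathbf b}$ is a combination of the functions $Z_\lambda(\cdot-\beta)$, $\beta\in\mathcal A$. By (4.1), there are trigonometric polynomials $F_\beta^\sharp$, with spectrum in $\Lambda$ and independent of $\nu$, such that
$$F(M_\nu^\top(x+y))=\frac1P\sum_{\beta\in\mathcal A}\ \sum_{h\in\mathcal G_\nu}F_\beta^\sharp(x+y-\beta_\nu+h),\qquad y\in\mathcal F_N .$$
So $(F(\tau_i(x)))_i$ is a fixed linear function of the restrictions of the $F^\sharp_\beta(x+\cdot)$ to $\mathcal F_{N+1}$.

The set $\mathcal F_{N+1}$ is a union of cosets of $\mathcal G$. On each coset, $e_l$ is determined up to a constant factor by $l$ modulo $P$. Hence all the vectors in (2) lie in a space of dimension at most
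$$4m\,\frac{\#\mathcal F_{N+1}}{P^2}\prod_i(2p_i-1)\le8mI\prod_i\Big(1-\frac1{2p_i}\Big)\le\eta I .\qquad∎$$

We deduce that no element of $V_{\mathbf b}$ can follow a fine random checkerboard. Divide $\mathbb T^2$ into squares $q$ of side $\pi/N$, choose independent uniform signs $\xi_q$, and put
$$z_N(x)=\xi_q\operatorname{sgn}(\sin2Nx_1\,\sin2Nx_2),\qquad x\in q .$$
For a bounded function $\rho$, define
$$\Theta_{\mathbf b}(\rho)=\sup_{F\in V_{\mathbf b}}\Big|\int\rho\,\varphi(F)\,dx\Big|,\qquad\text{where }\varphi(t)=\max(-1,\min(1,t)).$$

**Lemma 4.2.** *For every $\mathbf b$ and every bounded Borel function $\rho$, we have $\mathbb E\,\Theta_{\mathbf b}(\rho z_N)\to0$ as $N\to\infty$.*

*Proof.* Assume that $|\rho|\le1$. Fix $\eta$ and apply Lemma 4.1. Since $V_{\mathbf b}$ contains the constants, $L$ contains $(1,\dots,1)$, and $\eta I\ge1$. Let $\mathcal V$ be the set of sign vectors of $L$. By Lemma 2.9, $\#\mathcal V\le(e/\eta)^{\eta I}$.

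We have $\varphi(t)=\frac12\int_{-1}^1\operatorname{sgn}(t-s)\,ds$. Thus $(\varphi(F(\tau_i(x))))_i$ lies in the convex hull of $\mathcal V$. As the $\tau_i$ preserve measure,
$$\Theta_{\mathbf b}(\rho z_N)\le\int\max_{v\in\mathcal V}\Big|\frac1I\sum_i\rho(\tau_i(x))\,z_N(\tau_i(x))\,v_i\Big|\,dx .$$
For almost every $x$, the points $\tau_i(x)$ lie in different squares once $N$ is large. The values $z_N(\tau_i(x))$ are then independent uniform signs. The integrand is at most $1$, so Lemma 2.9 and Fatou's lemma give
$$\limsup_{N\to\infty}\mathbb E\,\Theta_{\mathbf b}(\rho z_N)\le\sqrt{2\eta\,(2+\log(1/\eta))}.$$
Let $\eta\to0$. ∎

**Theorem 4.3.** *Let $n=2$ and $\gamma_1/\gamma_2\in\mathbb Q$.*

1. *If $\sigma$ is not singular with respect to area, then for every $m$ and every $\mathbf b\in\overline\Omega^{\,m}$, system (1.1) is not approximately controllable in $\sigma$-measure.*
2. *There is a probability measure $\sigma$, supported on a compact set of zero area, such that for every $m$ and almost every $\mathbf b\in\Omega^m$, the system is not approximately controllable in $\sigma$-measure.*

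*Proof.* (1) There is a Borel set $Y$ of positive area with $1_Y\,dx\le C\sigma$. If the system were controllable, Proposition 2.6 would make each realization of $z_N$ a limit in $\sigma$-measure of elements of $V_{\mathbf b}$. Then $\Theta_{\mathbf b}(1_Yz_N)=|Y|$ for all $N$, which contradicts Lemma 4.2.

(2) Let $\mathbb P$ be the law of a random family $\mathbf b$ that has $m$ independent uniform points with probability $2^{-m}$. The map $\mathbf b\mapsto\Theta_{\mathbf b}(\rho)$ is lower semicontinuous, hence measurable. By Lemma 4.2 and dominated convergence,
$$\mathbb E\int\Theta_{\mathbf b}(\rho z_N)\,d\mathbb P\longrightarrow0\qquad\text{for every bounded Borel }\rho .$$

Start from $\rho_0=4\cdot1_\Omega$, $\zeta_0=1$ and $N_0=1$. Inductively, choose a multiple $N_j$ of $2N_{j-1}$ and a realization $\zeta_j$ of $z_{N_j}$ such that
$$\int\sum_{0\le i<j}\Theta_{\mathbf b}(\rho_{j-1}\zeta_i\zeta_j)\,d\mathbb P\le4^{-j}.\tag{4.2}$$
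Then set $\rho_j=\rho_{j-1}(1+\zeta_j)$ if $j$ is even, and $\rho_j=\rho_{j-1}$ if $j$ is odd.

On each square of side $\pi/N_j$, the function $\rho_{j-1}$ is constant, and $\zeta_j$ has mean zero on almost every horizontal and vertical segment. So each $\rho_j\,dx$ is a probability measure on $\overline\Omega$ with uniform marginals, and these measures converge weakly to a measure $\sigma$ with uniform marginals. In particular, $\sigma$ gives no mass to the grid lines. The area of the support of $\rho_j$ is halved at each even step, so $\operatorname{supp}\sigma$ has zero area.

By the Borel–Cantelli lemma, for $\mathbb P$-almost every $\mathbf b$ the integrand in (4.2) is at most $2^{-j}$ for all large $j$. For such a $\mathbf b$, a large odd $j$ and any $F\in V_{\mathbf b}$,
$$\Big|\int\zeta_j\,\varphi(F)\,d\sigma\Big|\le\Theta_{\mathbf b}(\rho_{j-1}\zeta_j)+\sum_{l>j,\ l\text{ even}}\Theta_{\mathbf b}(\rho_{l-1}\zeta_j\zeta_l)\le2^{1-j}.$$
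If $F$ tended to $\zeta_j$ in $\sigma$-measure, the left side would tend to $1$. Proposition 2.6 completes the proof. ∎

An Ahlfors regular measure of dimension two in the plane is absolutely continuous. Theorems 3.8 and 4.3 therefore give a complete answer for regular regions.

**Corollary 4.4.** *Let $n=2$ and $\gamma_1/\gamma_2\in\mathbb Q$, and let $\sigma\neq0$ be Ahlfors regular of dimension $s$. Some finite family of pointwise actuators makes (1.1) approximately controllable in $L^2(\sigma)$ if and only if $s<2$. In that case, one actuator at almost any position suffices.*

## 5. Boundary Regional Controllability on the Cube

Now let $n=3$ and $Q(k)=|k|^2$. We reduce the problem to the square by showing that a silent function is silent on each face separately.

Write $x=(x',x_3)$ and $b=(b',b_3)$, and let $Z'_\lambda$ denote the functions $Z_\lambda$ of the square.

**Lemma 5.1.** *Let $\Phi$ be silent for a finite measure $\mu$ on $\mathbb T^3$, and let $\mathcal P=\{x_3=\vartheta\}$. If $\mu|_{\mathcal P}$ is a uniqueness measure on $\mathbb T^2$, then $\Phi=0$ almost everywhere on $\mathbb T^3\times\mathcal P$.*

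*Proof.* For $j\ge16$, put $h_j=j\log j\log\log j$, and define
$$s_J=\sum_{j=16}^J\frac1{h_j},\qquad \chi_J(x_3)=\frac1{s_J}\sum_{j=16}^J\frac{e^{ij(x_3-\vartheta)}}{h_j}.$$
Then $s_J\to\infty$, $|\chi_J|\le1$ and $\chi_J(\vartheta)=1$. Summation by parts shows that $\chi_J(x_3)\to0$ for $x_3\ne\vartheta$.

Fix $k'\in\mathbb Z^2$ and let $G(x)=e_{k'}(x')\chi_J(x_3)$. By Lemma 2.8, $r(k',j)\le C_{k'}h_j$. Hence
$$\mathcal N(G)\le C_{k'}/s_J\longrightarrow0 .$$

The spectrum of $G$ lies on the line $\{k'\}\times\mathbb Z$. If $w_3\ne0$, then $\ell_w$ meets this line at most once. By (3.4), the total contribution of these $w$ to (3.2) tends to zero.

If $w=(w',0)$, then $\Pi_wG=G$ when $|k'-w'|=|k'|$, and $\Pi_wG=0$ otherwise. In $\mathcal S_{\pm b}G$, these terms and $G$ add up to
$$\chi_J(x_3)\,e_{k'}(\pm b')\,Z'_{|k'|^2}(x'\mp b').$$
Letting $J\to\infty$ in (3.2), we obtain, for almost every $b$ and every $\lambda$,
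$$\int_{\mathcal P}\Phi(b,x)\,Z'_\lambda(x'\mp b')\,d\mu(x)=0 .$$
By Fubini's theorem, for almost every $b_3$ the function $(b',x')\mapsto\Phi(b',b_3,x',\vartheta)$ is silent for $\mu|_{\mathcal P}$. It is therefore zero. ∎

**Theorem 5.2.** *Let $\Omega$ be the cube, and let $\sigma$ be a finite Borel measure on $\partial\Omega$.*

1. *With one actuator at almost any $b\in\Omega$, the conclusions of Theorem 3.8 hold, under $(H_1)$ and $(H_2)$ respectively.*
2. *If $\sigma$ is not singular with respect to surface area, then no finite family of pointwise actuators makes (1.1) approximately controllable in $\sigma$-measure.*

*Moreover, some compact subset of $\partial\Omega$ of zero surface area carries a probability measure for which approximate controllability in measure fails, for every $m$ and almost every $\mathbf b\in\Omega^m$.*

*Proof.* (1) The measure $\tilde\sigma$ is carried by the six planes $\{x_i=0\}$ and $\{x_i=\pi\}$. Its restriction to each of them inherits $(H_1)$ or $(H_2)$.

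Under $(H_2)$, Proposition 3.7 and Lemma 5.1, with the coordinates permuted, show that $\tilde\sigma$ is a uniqueness measure. Under $(H_1)$, the same is true after we remove the union $B$ of the six exceptional sets, each chosen of measure less than $\eta/6$. We conclude as in the proof of Theorem 3.8.

(2) We may assume that $\sigma$ is not singular on the face $x_3=0$. The eigenfunctions are products of cosines. So the trace of $\psi_{\lambda,b}$ on this face is a combination of the functions $\psi_{\lambda-j^2,\,b'}$ of the square. Hence the traces of $V_{\mathbf b}$ lie in the space $V_{\mathbf b'}$ of the projected actuators. The proof of Theorem 4.3(1) shows that this space is not dense for convergence in measure, and Proposition 2.6 applies.

For the last statement, place the measure of Theorem 4.3(2) on that face and argue in the same way. ∎

## 6. Examples

We illustrate the results for the Laplacian, with any $\alpha\in(0,1]$ and $T>0$.

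**Example 6.1.** Let $f(y)=\sin y$, and let $\sigma$ be the natural measure on the Sierpiński carpet in $[0,\pi]^2$. It is Ahlfors regular of dimension $\log8/\log3\approx1.89$. By Theorem 3.8, one actuator at almost any position gives approximate controllability in $L^2(\sigma)$. Every finite stage of the construction of the carpet has positive area. By Theorem 4.3, no finite family of pointwise actuators controls any of these stages.

**Example 6.2.** Length measure on a finite union of Lipschitz graphs satisfies $(H_2)$. This covers the whole boundary of the square, an internal interface, and a network of such curves drawn on the six faces of the cube.

The graph of a Hölder function of exponent $\beta\in(0,1]$ has upper box dimension at most $2-\beta$ [6]. So every finite measure on a countable union of Hölder graphs satisfies $(H_1)$, even when that union is dense in the square.

**Example 6.3.** The second simulation of [18] uses one pointwise actuator on the unit square and the subregion $[0,0.2]\times[0,0.3]$. By Theorem 4.3 with $f=0$ and Remark 2.7, the linear system is not approximately controllable on this subregion, wherever the actuator is placed. The same holds for every other subregion of positive area. Nevertheless, for almost every position, the linear system is approximately controllable in $L^2(\partial\Omega)$. In this setting, boundary controllability holds but cannot be obtained from internal controllability.

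**Example 6.4.** The exceptional positions in Theorem 3.8 must depend on the region. Fix any $b$ in the square and apply Lemma 4.1 with $\eta<1/4$. Since $|\Omega|=1/4$, there is an $x$ for which more than $\eta I$ distinct points $\tau_i(x)$ lie in $\Omega$. The actuator $b$ does not control this finite set.

## 7. Conclusion

For Caputo diffusion systems with a bounded Lipschitz nonlinearity, we have shown that two is the critical dimension for pointwise regional control on the square and on the boundary of the cube. If the packing dimension of the region is smaller, one actuator at almost any position gives approximate controllability in measure, and in $L^2$ for Ahlfors regular measures. If the area is positive, no finite number of pointwise actuators does. Zero area alone is not sufficient.

Several questions remain. We do not know whether packing dimension can be replaced by Hausdorff dimension, or whether the small set in Theorem 3.8(1) must be removed. It would also be of interest to treat stronger norms and unbounded nonlinearities, and to decide whether two is the critical dimension for regions inside the cube.

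## References

[1] M. L. Agranovsky and E. T. Quinto, Stationary sets for the wave equation in crystallographic domains. *Trans. Amer. Math. Soc.* **355** (2003), 2439–2451.

[2] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers. *Amer. J. Math.* **99** (1977), 1–22.

[3] D. A. Cox, *Primes of the form $x^2+ny^2$.* Second Edition, Wiley, 2013.

[4] L. Devroye and G. Lugosi, *Combinatorial methods in density estimation.* Springer, 2001.

[5] A. El Jai, M. C. Simon, E. Zerrik and A. J. Pritchard, Regional controllability of distributed parameter systems. *Int. J. Control* **62** (1995), 1351–1365.

[6] K. Falconer, *Fractal geometry: mathematical foundations and applications.* Third Edition, Wiley, 2014.

[7] K. Fujishiro and M. Yamamoto, Approximate controllability for fractional diffusion equations by interior control. *Appl. Anal.* **93** (2014), 1793–1810.

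[8] F. Ge, Y. Q. Chen and C. Kou, Regional boundary controllability of time fractional diffusion processes. *IMA J. Math. Control Inform.* **34** (2017), 871–888.

[9] F. Ge, Y. Q. Chen and C. Kou, Regional controllability analysis of fractional diffusion equations with Riemann–Liouville time fractional derivatives. *Automatica* **76** (2017), 193–199.

[10] R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin, *Mittag-Leffler functions, related topics and applications.* Springer, 2014.

[11] E. Grosswald, *Representations of integers as sums of squares.* Springer, 1985.

[12] J. Ilmavirta, On Radon transforms on tori. *J. Fourier Anal. Appl.* **21** (2015), 370–382.

[13] F. Manners, A solution to the pyjama problem. *Invent. Math.* **202** (2015), 239–270.

[14] R. Metzler and J. Klafter, The random walk's guide to anomalous diffusion: a fractional dynamics approach. *Phys. Rep.* **339** (2000), 1–77.

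[15] K. Naito, Controllability of semilinear control systems dominated by the linear part. *SIAM J. Control Optim.* **25** (1987), 715–722.

[16] Y. Sakawa, Controllability for partial differential equations of parabolic type. *SIAM J. Control* **12** (1974), 389–400.

[17] R. Sakthivel, Y. Ren and N. I. Mahmudov, On the approximate controllability of semilinear fractional differential systems. *Comput. Math. Appl.* **62** (2011), 1451–1459.

[18] A. Tajani, F.-Z. El Alaoui and D. F. M. Torres, Boundary regional controllability of semilinear systems involving Caputo time fractional derivatives. arXiv:2401.02466 (2024).

[19] A. G. Vitushkin and G. M. Henkin, Linear superpositions of functions. *Russian Math. Surveys* **22**(1) (1967), 77–125.

[20] E. Zerrik, A. El Jai and A. Boutoulout, Actuators and regional boundary controllability of parabolic systems. *Int. J. Syst. Sci.* **31** (2000), 73–82.
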